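# The computational cost of consensus in subnetwork interdiction games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the computation required by the distributed multiplicative-weights (MW) algorithm of Huang, Lei, Hong, Shanbhag and Chen in their network interdiction game. On an acyclic graph with $m$ arcs, centralized MW runs in polynomial time. We show that the cost of the distributed algorithm is governed by $\Lambda=\kappa\sum_{t<T}\alpha_t^2$, where $\kappa$ is the mixing time of the evaders' network and $\alpha_t$ is the step-size. For any observed interdiction sequence, the evaders' iterates can be approximately sampled in randomized time $2^{O(\min\{m,\Lambda\})}$, up to polynomial factors. For non-increasing step-sizes at most $1/\kappa$, this exponent is optimal already with two evaders. The lower bound assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH) for running time, and is unconditional for representations as mixtures of centralized MW distributions. For fixed $\kappa$ and step-sizes decaying as $t^{-\gamma}$, simulation is polynomial if $\gamma\ge1/2$ and NP-hard if $\gamma<1/2$. With polynomially many evaders, NP-hardness also holds in self-play. Finally, for the same class of step-sizes and under Gap-ETH, requiring polynomial-time simulation raises the number of rounds needed for a fixed small duality gap from $O(\kappa m)$ to order $\kappa m^2/\log m$.

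## I. INTRODUCTION

In a subnetwork zero-sum game, two teams compete, while the members of each team hold private costs and cooperate through local communication [2], [3]. Huang et al. [1] proposed a distributed mirror descent algorithm for these games and proved regret and convergence guarantees. For finite games, their method is a distributed form of MW [4]: each agent averages its neighbors' mixed strategies and then takes an exponential step. Remark 6 of [1] points out the computational advantage of this closed-form update. The method is applied there to a team version of the network interdiction game [5], on an instance with 30 paths.

A graph may have exponentially many paths. On acyclic graphs this is no obstacle to centralized MW, whose iterates are described by one weight per arc [6]. Similar implementations exist for many combinatorial games [7], [8], and distributed dual averaging [9] preserves this description. The algorithm of [1] averages the strategies themselves, so its iterates are mixtures with a growing number of components. Work on this kind of averaging has concentrated on convergence, noise and conditions on the mirror map [10]–[12]. We know of neither a polynomial-time implementation over paths nor a result excluding one.

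The closest lower bounds concern products of mixtures. Long and Servedio [13] proved that restricted Boltzmann machines are hard to simulate, and Montúfar and Morton [14] showed that writing them as mixtures of product distributions can require exponentially many components. We borrow the underlying idea that summing out a binary variable creates an interaction. Here that variable is the identity of an agent. Successive variables are correlated through the network, the interactions are limited by the step-sizes, and the mixture weights depend on all earlier iterates. Hardness is also known for the output of the Lemke–Howson method [15], for Bayesian opinion exchange [16], and for optimal play against MW [17]. None of these results determines the cost of running distributed MW.

The motivation of this paper is to find how far the algorithm and guarantees of [1] extend to large graphs. The contributions are as follows.

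- We simulate the evaders on acyclic graphs in time $2^{O(\min\{m,\Lambda\})}$ times a polynomial, for any observed interdiction sequence and any doubly stochastic network with mixing time $\kappa$. For fixed $\kappa$, square-summable step-sizes and the step-sizes $1/\sqrt T$ and $1/\sqrt t$ are therefore tractable.
- For non-increasing step-sizes at most $1/\kappa$, we match this exponent with two evaders and a prescribed interdiction sequence. The running-time bound assumes Gap-ETH, and the bound on mixture size is unconditional.
- We prove NP-hardness in self-play from uniform strategies, with polynomially many evaders. With two evaders, $\kappa=1$, a constant step-size, $T\ge m^3$ and a non-uniform start for the interdictor, the full exponent is necessary for sampling in self-play under Gap-ETH.
- We determine the best worst-case duality gap attainable for a given $\Lambda\le m$. This yields a trade-off between rounds and running time.

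Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V treats self-play, and Section VI concludes.

**Notations.** Logarithms are natural, $\mathbf 1$ is the all-ones vector, and a bar denotes the average over the agents of a team. The total variation (TV) distance is half the $l_1$ distance. For nonzero nonnegative vectors with a common support, Hilbert's projective distance is
$$d(f,f')=\max_j\log(f_j/f'_j)-\min_j\log(f_j/f'_j),$$
where $j$ ranges over that support.

## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Formulation

Consider a directed acyclic graph with a source, a sink and at most $m$ arcs. Let $\mathcal P$ be its set of source–sink paths, and let $M=|\mathcal P|\le2^m$. The *flow* of a distribution $x$ on $\mathcal P$ through an arc $a$ is $\mu_x(a)=\sum_{p\ni a}x(p)$.

Each of $n$ evaders has detection probabilities $q_i(a)\in[0,1]$. Each interdictor has probabilities $q'_j(a)\in[0,1]$, and both teams have the same average $\bar q$. The evaders choose $x$ to minimize, and the interdictors choose a distribution $y$ on arcs to maximize,
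$$U(x,y)=\sum_a\bar q(a)\mu_x(a)y(a).$$
This is the game of [1, Section VI-A]. We write $\operatorname{gap}(x,y)=\max_{y'}U(x,y')-\min_{x'}U(x',y)$.

In round $t$, evader $i$ observes a distribution $u_i(t)$ on arcs and forms the losses
$$\ell_{i,t}(p)=\sum_{a\in p}q_i(a)u_i(t,a)\in[0,1].$$
The evaders communicate through matrices $W(t)=[w_{ij}(t)]$.

**Assumption 1.** The matrices $W(t)$ are doubly stochastic. For an integer $\kappa\ge1$, every entry of every product $W(t+\kappa-1)\cdots W(t)$ lies in $[\frac1{2n},\frac3{2n}]$.

We call $\kappa$ a mixing time. The estimate in [1, Lemma 3], with its constants $\Gamma$ and $\theta$, gives $\kappa=O(\log(2n\Gamma)/(1-\theta))$.

### B. Distributed Multiplicative Weights

**Algorithm 1** (Algorithm 2 of [1]). Set $x_i(0,p)=1/M$. For $t=0,\dots,T-1$, compute
$$v_i(t)=\sum_jw_{ij}(t)x_j(t),\qquad x_i(t+1,p)=v_i(t,p)\,e^{z_{i,t}-\alpha_t\ell_{i,t}(p)},\tag{1}$$
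where
$$z_{i,t}=-\log\sum_pv_i(t,p)e^{-\alpha_t\ell_{i,t}(p)}\in[0,\alpha_t].$$

The running average is $\hat x_i(T)=\sum_{t<T}\alpha_tx_i(t)/\sum_{t<T}\alpha_t$. The central parameter is
$$\Lambda=\kappa\sum_{t<T}\alpha_t^2 .$$

In *self-play*, the interdictors run the same algorithm on arcs, producing $y_j(t)$. Interdictor $j$ uses the losses $1-q'_j(a)\mu(a)$, where $\mu$ is the flow of a convex combination of the $x_i(t)$. Each $u_i(t)$ is a convex combination of the $y_j(t)$.

A distribution on $\mathcal P$ is *Markov* if it is proportional to a product of nonnegative arc weights along the path. It can be sampled in $O(m)$ operations by dynamic programming [6]. The centralized MW iterate
$$\pi_t(p)\propto\exp\Big(-\sum_{r<t}\alpha_r\bar\ell_r(p)\Big)$$
is Markov.

### C. The Computational Problem

**Definition 1.** In the *flow problem*, we are given the graph, the $q_i$, the step-sizes, all $W(t)$ and $u_i(t)$, and an arc $a$. We must estimate $\mu_{x_1(T)}(a)$ within $1/10$, with probability at least $2/3$. The *averaged flow problem* has $\hat x_1(T)$ in place of $x_1(T)$.

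Flows are what the interdictors need for their own updates. Since all data are available in one place, lower bounds for this problem also apply to the total work of a distributed implementation.

**Definition 2.** A *tuning* is a polynomial-time procedure that, given $m$ in unary, returns $\kappa$, $T$ and step-sizes $1/\kappa\ge\alpha_0\ge\dots\ge\alpha_{T-1}>0$. We also require the regularity condition $\Lambda(m+1)=O(\Lambda(m))$.

Real inputs are assumed to be computable to $k$ bits in time polynomial in $k$ and the instance size.

By the PCP theorem [18], there is $\epsilon_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $\epsilon_0k$ clauses. We use Gap-ETH [19], [20] in its randomized form: for some $\epsilon_0>0$, no bounded-error algorithm makes this distinction in time $2^{o(k)}$.

## III. UPPER BOUND ANALYSIS

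We first establish three lemmas, whose proofs are in the Appendix, and then construct the simulator.

### A. Preliminary Analysis

**Lemma 1.** (i) Probability vectors with a common support satisfy $\|\nu-\nu'\|_1\le d(\nu,\nu')/2$.

(ii) If all entries of $\Phi$ lie in $[\frac1{2n},\frac3{2n}]$, then $d(\Phi f,\Phi f')\le d(f,f')/2$.

Part (ii) is a case of Birkhoff's theorem [21]. We use it in the manner of filter stability theory [22].

Put $b_t=4\sum_{r<T}2^{-|t-r|/\kappa}\alpha_r$ and $H=12\Lambda+4$. We have $\sum_{k\in\mathbb Z}2^{-|k|/\kappa}\le4\kappa$ and $\sum_{k\in\mathbb Z}4^{-|k|/\kappa}\le3\kappa$. The inequality $2\alpha_t\alpha_r\le\alpha_t^2+\alpha_r^2$ and the Cauchy–Schwarz inequality then give
$$\sum_{t<T}\alpha_tb_t\le16\Lambda,\qquad b_t\le7\sqrt\Lambda.\tag{2}$$

**Lemma 2.** Let Assumption 1 hold, and let $\phi_t\in[-\alpha_t,\alpha_t]^n$. Define
$$f(0)=\mathbf 1,\qquad f(t+1)=\operatorname{diag}(e^{\phi_t})W(t)f(t).$$
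Then, for all $i$ and $t\le T$:

(a) $d(f(t),\mathbf 1)\le b_t$;

(b) $\big|\log f_i(t)-\sum_{r<t}\bar\phi_r\big|\le H$;

(c) for $r<t$, the gradient $\nabla_{\phi_r}\log f_i(t)$ is within $b_r/2$, in $l_1$ norm, of a vector that does not depend on $\phi$.

Different paths interact in (1) only through the normalizers $z_{i,t}$. For any array $\zeta$ with $\zeta_{i,t}\in[0,\alpha_t]$, let $x^\zeta$ and $v^\zeta$ be the positive, possibly unnormalized, vectors obtained by replacing $z$ with $\zeta$ in (1). For each fixed $p$, the vector $(Mx_i^\zeta(t,p))_i$ is the vector $f(t)$ of Lemma 2 with
$$\phi_t(i)=\zeta_{i,t}-\alpha_t\ell_{i,t}(p).\tag{3}$$
Define
$$F_{i,t}(\zeta)=-\log\frac{\sum_pv_i^\zeta(t,p)e^{-\alpha_t\ell_{i,t}(p)}}{\sum_pv_i^\zeta(t,p)}.$$
This depends only on entries of $\zeta$ from rounds before $t$, and $F_{i,t}(z)=z_{i,t}$.

**Lemma 3.** Let Assumption 1 hold. If $|\zeta_{i,t}-F_{i,t}(\zeta)|\le\delta$ for all $i,t$, then for all $i$ and $t\le T$,
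$$d(x_i^\zeta(t),x_i(t))\le7Te^{5\Lambda}\delta .$$

A step-by-step Lipschitz estimate would give a factor exponential in $\sum_t\alpha_t$. Lemma 3 avoids this because, to first order, an error in a normalizer rescales all paths equally.

### B. Upper Bound

**Theorem 1.** Let Assumption 1 hold, let the step-sizes be any given positive numbers, and let $\epsilon\in(0,1)$.

(i) A randomized simulator, receiving all $u_i(t)$ and $W(t)$ online, maintains distributions $\tilde x_i(t)$ such that, with probability at least $1-\epsilon$,
$$e^{-\epsilon}\le\tilde x_i(t,p)/x_i(t,p)\le e^\epsilon\quad\text{for all }i,t,p.$$
Maintaining them, and drawing a sample from any of them, takes $2^{O(\min\{m,\Lambda\})}\operatorname{poly}(m,n,T,1/\epsilon)$ expected operations. The inputs may depend on earlier outputs.

(ii) Every $x_i(t)$ is within TV distance $\epsilon$ of a mixture of at most $\min\{2^m,\lceil16e^{6H}\epsilon^{-4}\rceil\}$ Markov distributions.

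*Proof.* Listing all paths gives the bounds involving $2^m$, since point masses are Markov.

(i) The simulator stores the inputs and an array $\zeta$. For a given path $p$, it can evaluate
$$\rho_i(t,p)=Mx_i^\zeta(t,p)\exp\Big(-\sum_{r<t}\big(\bar\zeta_r-\alpha_r\bar\ell_r(p)\big)\Big)$$
in polynomial time by running the recursion for that path alone. Lemma 2(b) gives $\rho_i\in[e^{-H},e^H]$. Moreover, $x_i^\zeta(t,p)\propto\pi_t(p)\rho_i(t,p)$.

Draw $p\sim\pi_t$ and accept it with probability $e^{-H}\rho_i(t,p)$. This samples the normalization $\tilde x_i(t)$ of $x_i^\zeta(t)$ in at most $e^{2H}$ expected trials. Using $\sum_jw_{ij}(t)\rho_j$ instead samples the normalization of $v_i^\zeta(t)$.

Set $\delta=\epsilon e^{-5\Lambda}/(7T)$. After receiving the inputs of round $t$, draw $k$ fresh samples from the normalization of $v_i^\zeta(t)$. Let $\zeta_{i,t}$ be minus the logarithm of the empirical mean of $e^{-\alpha_t\ell_{i,t}}$. Then $\zeta_{i,t}\in[0,\alpha_t]$.

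The true and empirical means both lie in $[e^{-\sqrt\Lambda},1]$. Apply Hoeffding's inequality conditionally on the past, followed by a union bound. For $k=O(e^{2\sqrt\Lambda}\delta^{-2}\log(2nT/\epsilon))$, the hypothesis of Lemma 3 holds with probability at least $1-\epsilon$. In that event $d(\tilde x_i(t),x_i(t))\le\epsilon$, which implies the claim for probability vectors.

(ii) The case $t=0$ is immediate. For $t\ge1$, consider sequences of agents $\omega=(\omega_0,\dots,\omega_{t-1})$ ending at $i$, with probability law $P(\omega)=\prod_{r=1}^{t-1}w_{\omega_r\omega_{r-1}}(r)$. Expanding (1) shows that $x_i(t)$ is the path marginal of
$$Q(\omega,p)=\frac{P(\omega)}M\exp\sum_{r<t}\big(z_{\omega_r,r}-\alpha_r\ell_{\omega_r,r}(p)\big).$$
Each conditional law $Q(\cdot\mid\omega)$ is Markov.

Fix $p$, and let $\phi$ be given by (3) with $\zeta=z$. Let $f$ and $f'$ be the vectors of Lemma 2 for $\phi$ and $2\phi$. Applying Lemma 2(b) with step-sizes $\alpha$ and $2\alpha$ gives
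$$\sum_\omega\frac{Q(\omega\mid p)^2}{P(\omega)}=\frac{f'_i(t)}{f_i(t)^2}\le e^{6H}.$$
Write
$$L(\omega,p)=\frac{Q(p\mid\omega)}{x_i(t,p)}=\frac{Q(\omega\mid p)}{P(\omega)}\cdot\frac{P(\omega)}{Q(\omega)}.$$
The two factors have $Q$-expectations at most $e^{6H}$ and $1$. By Markov's inequality, $Q(L>B)\le\epsilon/2$ for $B=16e^{6H}/\epsilon^2$.

We finish with the soft-covering argument that goes back to Wyner [23]. Draw $\omega^1,\dots,\omega^K$ independently from $Q$, and put $\nu=\frac1K\sum_kQ(\cdot\mid\omega^k)$. For each $p$, the variable $L(\omega^k,p)$ has mean one, so $L\,1_{\{L\le B\}}$ has variance at most $B$. Splitting $L$ at $B$ gives
$$\mathbb E\|\nu-x_i(t)\|_1\le\sqrt{B/K}+2Q(L>B).$$
This is at most $2\epsilon$ when $K\ge B/\epsilon^2$. ∎

**Remark 1.** The simulator evaluates exponentials and combines positive weights by addition, multiplication and division. Polynomial precision in the input size, $\Lambda$ and $\log(1/\epsilon)$ therefore suffices, and the bound also holds for bit operations. The guarantee refers to the observations actually received. It does not assert that an exact self-play trajectory is reproduced, because the opponent may amplify small errors. Theorem 5 shows that the equilibrium guarantee survives such errors.

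## IV. LOWER BOUND ANALYSIS

In this section, we show that an interdiction sequence can make two evaders solve a constraint satisfaction problem, at a cost of $O(1)$ units of $\Lambda$ per constraint.

### A. Construction

Let $s\in\{\pm1\}^N$. A *literal* is one of the functions $\pm s_k$. A *system* consists of $J$ equations $\xi_j=\xi'_j$ between literals. Put $\chi_j=(\xi_j+\xi'_j)/2\in\{0,\pm1\}$, so that $\operatorname{sat}(s)=\sum_j\chi_j(s)^2$ counts the satisfied equations. After unused variables are removed, $N\le2J$.

**Lemma 4.** There are rational constants $c_0,g>0$ for which it is NP-hard to distinguish *yes-systems*, with $\max\operatorname{sat}\ge(c_0+2g)J$, from *no-systems*, with $\max\operatorname{sat}\le c_0J$. Under Gap-ETH, the constants can be chosen so that no randomized algorithm does this in time $2^{o(J)}$.

The standard reduction is recalled in the Appendix.

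A *diamond* consists of two parallel routes of two arcs each. Our graph has two branches from source to sink.

- The *main branch* is a series of $N$ diamonds. Route $\sigma\in\{\pm1\}$ of diamond $k$ has arcs $(k,\sigma,\varsigma)$, $\varsigma\in\{\pm1\}$. Its paths are identified with assignments $s$.
- The *side branch* is an arc $a_0$ followed by $R$ diamonds. It has $2^R$ paths.

There are two evaders, with
$$q_1(k,\sigma,\varsigma)=\frac{1+\varsigma\sigma}2,\qquad q_2(k,\sigma,\varsigma)=\frac{1-\varsigma\sigma}2,\qquad q_1(a_0)=q_2(a_0)=1.$$
All other arcs are *undetectable*, meaning that their detection probabilities are zero. The weight matrix is fixed:
$$W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad\lambda=1-\frac1\kappa.\tag{4}$$
Since $\lambda^\kappa\le1/e$, Assumption 1 holds.

Associate with the literal $\varsigma s_k$ the two arcs $(k,\pm1,\varsigma)$. To *test* an equation, the interdictor puts mass $1/5$ on $a_0$ and on each of the two arcs of each literal. Both evaders observe this distribution, and their losses are
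$$\ell_1=\frac{1+\chi}5,\qquad\ell_2=\frac{1-\chi}5,\tag{5}$$
where we set $\chi=0$ on side paths. A round is *idle* if it tests $s_1=-s_1$, so that $\chi\equiv0$.

The average loss in (5) is constant, so centralized MW stays uniform. The distributed iterates behave very differently.

**Lemma 5.** Let $1/\kappa\ge\alpha_0\ge\dots\ge\alpha_{T-1}>0$, $\beta\ge1$ and $\Lambda\ge6000\beta J$. One can compute in polynomial time a sequence of tests and a time $t_0\le T$ such that $\sum_{t<t_0}\alpha_t\le\frac1{20}\sum_{t<T}\alpha_t$ and, for $t_0\le t\le T$,
$$x_1(t,p)\propto\exp\Big(\sum_j\beta_j\chi_j(p)^2+\vartheta_t(p)\Big).\tag{6}$$
Here $\beta_j\in[\beta,\beta+1]$, $|\vartheta_t|\le J/100$, and $\vartheta_t=0$ on side paths.

*Proof.* The map $s\mapsto-s$, fixing the side paths, exchanges the losses in (5). By induction it exchanges $x_1(t)$ and $x_2(t)$, and $z_{1,t}=z_{2,t}$. Up to a factor depending only on $t$, we therefore have $x_i(t,p)=f_i(t,p)$, where
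$$f(0)=\mathbf 1,\qquad f(t+1)=\operatorname{diag}\big(e^{-\alpha_t\chi/5},e^{\alpha_t\chi/5}\big)Wf(t)$$
and $\chi$ belongs to the equation tested in round $t$.

For an interval $I$ of rounds, let $P_I$ be the product of these matrices with $\chi=1$. Define
$$G(I)=\log\Big(\tfrac12\mathbf 1^\top P_I\mathbf 1\Big)=\log\mathbb E\exp\Big(\frac15\sum_{t\in I}\alpha_tX_t\Big),$$
where $X_t\in\{\pm1\}$ is the stationary chain with transition matrix $W$. Taking $\chi=-1$ gives the same value, and $\chi=0$ gives zero.

Suppose that $I'$ immediately follows $I$. Since $\lambda\ge0$, both $P_I\mathbf 1$ and $P_{I'}^\top\mathbf 1$ have second coordinate at least as large as the first. Chebyshev's sum inequality gives the first of the following bounds, and $|X_t|=1$ gives the second:
$$G(I)+G(I')\le G(I\cup I')\le G(I)+\tfrac15\textstyle\sum_{t\in I'}\alpha_t.\tag{7}$$

Divide time into *epochs* of $\kappa$ rounds, and let $A_k\le1$ be the sum of the step-sizes in epoch $k$. Within an epoch, $\mathbb EX_tX_r=\lambda^{|t-r|}\ge1/e$. By symmetry and $\cosh w\ge1+w^2/2$,
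$$G(\text{epoch }k)\ge\log\Big(1+\frac{A_k^2}{50e}\Big)\ge\frac{A_k^2}{140}.\tag{8}$$

For $j=1,\dots,J$, test equation $j$ during an interval $I_j$ of whole epochs, and then leave five epochs idle. End $I_j$ as soon as an approximation of $G(I_j)$, accurate to $1/4$, reaches $\beta+1/4$. By (7), $\beta_j:=G(I_j)\in[\beta,\beta+1]$. Let $t_0$ be the end of this schedule, and let all later rounds be idle.

By (7) and (8), at every stage the epochs used so far satisfy
$$\sum_kA_k^2\le(140(\beta+1)+5)J\le285\beta J.$$
By monotonicity, epoch $k+1$ contributes at most $A_k^2$ to $\Lambda$, even if it is incomplete. The first epoch contributes at most $1$. Running out of epochs would thus imply $\Lambda\le1+285\beta J$, which is false. Hence the schedule is completed, and $\kappa\sum_{t<t_0}\alpha_t^2\le300\beta J\le\Lambda/20$. For non-increasing step-sizes,
$$\frac{\sum_{t<t_0}\alpha_t}{\sum_{t<T}\alpha_t}\le\frac{\sum_{t<t_0}\alpha_t^2}{\sum_{t<T}\alpha_t^2},\tag{9}$$
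which proves the first claim.

Idle rounds preserve $\bar f$. After at least five idle epochs, each $f_i/\bar f$ lies in $[1-e^{-5},1+e^{-5}]$, and so within a factor $e^{\pm1/100}$ of one. Consequently $I_j$ multiplies $\bar f$ by $e^{\beta_j\chi_j^2}$, up to a factor $e^{\pm1/100}$ that is absent for $j=1$. Passing from $\bar f$ to $f_1$ at the end costs one more such factor. On side paths $f\equiv\mathbf 1$. This proves (6). ∎

### B. Running Time

**Theorem 2.** Fix a tuning, and consider two evaders with weight matrix (4) and detection probabilities in $\{0,1\}$. The following statements hold for both the flow problem and the averaged flow problem.

(i) If $\Lambda\ge m^\delta$ for some $\delta>0$ and all large $m$, the problem is NP-hard.

(ii) If $\Lambda/\log m\to\infty$ and Gap-ETH holds, no randomized algorithm solves it in time $2^{o(\min\{m,\Lambda\})}$.

*Proof.* Take a system from Lemma 4. Set $\beta=7/g$, and choose $R$ with $|R\log2-\beta(c_0+g)J|\le1$. The graph has $O(J)$ arcs. Thus, for an absolute constant $C$, the construction is available whenever $\min\{m,\Lambda\}\ge CJ$.

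In (6), the side branch has total weight $2^R$. For a yes-system, the main branch has weight at least $e^{\beta(c_0+2g)J-J}\ge e^{3J}2^R$. For a no-system, it has weight at most
$$4^Je^{\beta c_0J+J+J/100}\le e^{\beta c_0J+3J}\le e^{-3J}2^R.$$
For $t\ge t_0$, the flow through $a_0$ is therefore at most $1/21$ in the first case and at least $20/21$ in the second. The averaged flow is below $1/10$ or above $9/10$, respectively. Either estimate decides the system.

For (i), choose $m$ polynomial in $J$. For (ii), choose the least $m$ with $\min\{m,\Lambda(m)\}\ge CJ$. Regularity gives $\min\{m,\Lambda\}=O(J)$, and the hypothesis gives $\log m=o(J)$. Finding $m$, building the instance and running the algorithm would take time $2^{o(J)}$, contradicting Lemma 4. ∎

**Corollary 1.** Let $\alpha_t=\min\{1/\kappa,(t+1)^{-\gamma}\}$ with $\gamma\ge0$, and let $T\ge2$ be part of the input. For fixed $\kappa$, the flow problem has a randomized polynomial-time algorithm if $\gamma\ge1/2$ and is NP-hard if $\gamma<1/2$. At $\gamma=1/2$, the time is $T^{O(\kappa)}\operatorname{poly}(m,n)$. Under Gap-ETH, $O(\kappa)$ cannot be replaced by $o(\kappa)$.

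*Proof.* For $\gamma\ge1/2$, we have $\Lambda\le\kappa(1+\log T)$, and Theorem 1 applies. For $\gamma<1/2$, use Theorem 2(i) with $T=m$. For the last claim, use Theorem 2(ii) with $T=m$ and $\kappa=\lceil\log(m+1)\rceil$, for which $\Lambda=\Theta(\kappa\log T)$. ∎

### C. Mixture Size

The next bound needs no complexity assumption. It matches the exponent in Theorem 1(ii).

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let the step-sizes be non-increasing and at most $1/\kappa$, and let $\min\{m,\Lambda\}\ge C$. For some two-evader instance with at most $m$ arcs, every mixture of Markov distributions within TV distance $1/2$ of $x_1(T)$ has at least $2^{c\min\{m,\Lambda\}}$ components.

*Proof.* Apply Lemma 5 with $\beta=6$, $R=0$, $J=\lfloor\min\{m,\Lambda\}/36000\rfloor$ and the equations $s_{2j-1}=s_{2j}$. Write $x=x_1(T)$. By (6), the side path has mass at most $4^{-J}$, and
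$$x(s)\le e^{J/50}\prod_j\frac{e^{\beta_j\chi_j(s)^2}}{2(1+e^{\beta_j})}.$$
View the square root of the $j$th factor as a $2\times2$ matrix indexed by $s_{2j-1}$ and $s_{2j}$. Its spectral norm is
$$\frac{e^{\beta_j/2}+1}{\sqrt{2(1+e^{\beta_j})}}\le\frac{1+e^{-3}}{\sqrt2}<\frac34e^{-1/100}.$$

On the main branch, a Markov distribution $\nu$ is a product measure of mass at most one. Hence
$$\sum_p\sqrt{x(p)\nu(p)}\le(3/4)^J+2^{-J}\le2(3/4)^J.$$
For a mixture $\nu=\sum_{k\le K}w_k\nu_k$, it follows that
$$1-\operatorname{TV}(x,\nu)\le\sum_p\sqrt{x(p)\nu(p)}\le2(3/4)^J\sum_k\sqrt{w_k}\le2\sqrt K(3/4)^J.$$
Distance at most $1/2$ therefore requires $K\ge(16/9)^J/16$. ∎

## V. SELF-PLAY

### A. Hardness

We now let the interdictor generate its own sequence by MW.

**Theorem 4.** Fix a tuning with $\kappa=1$. Suppose that the evaders average uniformly on a complete graph, and that one interdictor observes their uniform average.

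(i) Suppose that $\Lambda\ge m^\delta$ for some $\delta>0$ and all large $m$. With polynomially many evaders and uniform initial strategies for both teams, estimating a flow of $x_1(T)$, or of $\hat x_1(T)$, within $1/10$ is NP-hard under Turing reductions.

(ii) Suppose that the step-size is constant in $t$, $T\ge m^3$, and $\Lambda/\log m\to\infty$. Let there be two evaders, and let the interdictor's positive initial strategy be part of the input. Under Gap-ETH, no algorithm samples within TV distance $1/4$ of $x_1(T)$ in time $2^{o(\min\{m,\Lambda\})}$.

*Proof.* (i) We find an optimal assignment of a system with $J\le N^2$ equations, each involving two distinct variables. This includes Max-Cut.

Keep only the main branch. Separate the first two diamonds and connect their routes by four undetectable *junction arcs*, one for each value of $(s_1,s_2)$. Append undetectable diamonds until there are between $m-3$ and $m$ arcs. The choices in these diamonds remain uniform and independent, so we ignore them.

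For each literal of equation $j$ and each route of its variable, let $h_j$ on the first arc of that route be the value of the literal there. Set $h_j=0$ elsewhere. Introduce $2J$ evaders $(j,\pm)$, with detection probabilities $(1\pm h_j)/2$ on the $4N$ original arcs.

We claim that the common average $v(t)$ is invariant under $s\mapsto-s$, and that the interdictor gives each original arc the mass
$$y_t=\frac1{4N+m'e^{-\tau_t/4}},\qquad\tau_t=\sum_{r<t}\alpha_r,$$
where $m'\le m$ counts the undetectable arcs. If this holds at time $t$, every original arc has flow $1/2$ and payoff $1/4$, which gives the formula for $y_{t+1}$. Evader $(j,\pm)$ has losses $y_t(N\pm\chi_j)$. With $c_t=\cosh(\alpha_ty_t)-1$, averaging the updates gives
$$v(t+1,s)=\frac{v(t,s)\psi_t(s)}J,\qquad\psi_t(s)=\sum_j\frac{1+c_t\chi_j(s)^2}{1+c_t\mathbb E_{v(t)}\chi_j^2}.$$
This preserves the symmetry and proves the claim by induction.

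Note that $c_t\le1/(16N^2)$. If $s^*$ is optimal and satisfies $k$ equations, while $s$ is suboptimal, then
$$\psi_t(s^*)-\psi_t(s)\ge c_t\Big(\frac k{1+c_t}-(k-1)\Big)\ge\frac{15}{16}c_t,\qquad\psi_t(s^*)\le\frac{17}{16}J.$$
Thus $\psi_t(s)/\psi_t(s^*)\le e^{-c_t/(2J)}$.

Once $\tau_t\ge4\log m$, we have $y_t\ge1/(8N)$ and $c_t\ge\alpha_t^2/(128N^2)$. The earlier rounds contribute at most $4\log m+1$ to $S_t=\sum_{r<t}\alpha_r^2$. Since $x_1(t)\le2v(t-1)$, the mass of suboptimal assignments under $x_1(t)$ is at most
$$2^{N+1}\exp\Big(-\frac{S_t-4\log m-2}{256N^4}\Big).$$

Choose $m$ polynomial in $N$ so that $\Lambda\ge40$ and this mass is at most $1/10$ whenever $S_t\ge\Lambda/10$. By (9), the preceding rounds carry at most $1/8$ of the averaging weight. Both $x_1(T)$ and $\hat x_1(T)$ therefore give mass less than $1/4$ to suboptimal assignments.

Estimate the four junction flows, and select the value of $s_1s_2$ with the larger estimated mass. Its true mass is at least $3/10$, so some optimal assignment has this value. Substitute $s_2=\pm s_1$ accordingly, delete equations that have become constant, and repeat with two variables that still occur. At most $N-1$ repetitions produce an optimal assignment.

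(ii) Take a system from Lemma 4, and choose $m$ as in Theorem 2(ii), with a large constant $C$. Use a series of $N$ pairs of routes. Each route of variable $k$ now has one arc for every occurrence of that variable, so each equation owns four arcs.

For an arc $a$ owned by equation $j$, let $h(a)$ be the value of the corresponding literal on its route. With $L=T/J$, set
$$q_{1,2}(a)=\frac14+\frac j{2J}\pm\frac{h(a)}4,\qquad y(0,a)\propto\exp\Big(-\frac{\alpha Lj(j-1)}{8J}\Big).$$
By the same symmetry, the observed flows all remain $1/2$, and the four arcs of an equation keep equal mass. Their total mass $Y_j(t)$ satisfies
$$\frac{Y_{j+1}(t)}{Y_j(t)}=\exp\Big(\frac{\alpha(t-jL)}{4J}\Big).\tag{10}$$
The two losses equal a common constant plus or minus $\frac18\sum_jY_j(t)\chi_j$. Hence
$$v(T,s)\propto\exp\sum_{t<T}\varphi\Big(\sum_jY_j(t)\chi_j(s)\Big),\qquad\varphi(w)=\log\cosh\frac{\alpha w}8.\tag{11}$$
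We have $\varphi(1)\ge\alpha^2/130$, and $|\varphi'|\le\alpha^2/64$ on $[-1,1]$.

Put $\delta=g/22$. Call round $t$ *good for $j$* if $(j-1+\delta)L\le t\le(j-\delta)L$. Observe that $\alpha L/J=\sqrt{\Lambda T}/J^2\ge C^2$. For large $C$, (10) gives $Y_j(t)\ge1-\delta$ in every round good for $j$. The corresponding summand of (11) is then within $5\delta\varphi(1)$ of $\varphi(1)\chi_j^2$.

For large $C$, each $j$ has between $(1-3\delta)L$ and $L$ good rounds. Each of the at most $3\delta T$ other rounds contributes between $0$ and $\varphi(1)$. The exponent in (11) is thus within $11\delta\beta J=g\beta J/2$ of $\beta\operatorname{sat}(s)$, where $\beta=L\varphi(1)\ge C/130$.

Take $C$ so large that $\beta\ge7/g$. Since $x_1(T)\le2v(T)$, a yes-system gives the event $\operatorname{sat}(s)\le c_0J$ probability at most $2\cdot4^Je^{-g\beta J}<1/100$. For a no-system, this event is certain. One approximate sample would decide the system in time $2^{o(J)}$, contradicting Lemma 4. ∎

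**Remark 2.** The game itself is solvable in polynomial time [5]. The lower bounds concern the particular strategies that Algorithm 1 prescribes.

### B. Rounds Versus Running Time

Part (i) below is essentially the guarantee behind [1, Theorems 3 and 5], expressed through $\Lambda$.

**Theorem 5.** Consider self-play from uniform strategies, with both teams satisfying Assumption 1.

(i) For all agents $i,j$,
$$\operatorname{gap}(\hat x_i(T),\hat y_j(T))\le\frac{2m+8+121\Lambda}{\sum_{t<T}\alpha_t}.\tag{12}$$
If the interdictors use flow estimates in $[0,1]$ with errors at most $\eta$, the bound increases by at most $2\eta$.

(ii) For $m\ge6$, there is a game in which, for all step-sizes, this gap is at least
$$\frac12\min\Big\{1,\frac m{13}\sqrt{\frac\kappa{\Lambda T}}\Big\}.$$

Hence, among step-sizes with a given $\Lambda\le m$, the best worst-case gap is $\Theta(\min\{1,m\sqrt{\kappa/(\Lambda T)}\})$. A constant step-size attains it.

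*Proof.* (i) Lemma 2(b) and $x_i(T,p)\le1$ give $\sum_t(\bar z_t-\alpha_t\bar\ell_t(p))\le\log M+H$. Hoeffding's lemma gives $z_{k,t}\ge\alpha_t\langle v_k(t),\ell_{k,t}\rangle-\alpha_t^2/8$ for every evader $k$.

By Lemmas 1(i) and 2(a), any two strategies within a team are at $l_1$ distance at most $b_t$. The same holds for their convex combinations. Replacing all local strategies by $x_i(t)$ and $y_j(t)$ costs at most $3\alpha_tb_t$ in round $t$. By (2),
$$\sum_t\alpha_t\big(U(x_i(t),y_j(t))-U(p,y_j(t))\big)\le\log M+H+48\Lambda+\Lambda/8.$$
The interdictors satisfy the corresponding inequality with $\log m$, plus $2\eta\sum_t\alpha_t$ if their flows are inexact. Adding the two inequalities proves (i).

(ii) Use the side branch of Section IV with $R=\lfloor(m-2)/4\rfloor$, in parallel with one undetectable arc. Give all agents the same detection probabilities. The gap then equals the averaged flow through $a_0$.

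At time $t$, the odds of using $a_0$ are at least $2^Re^{-\tau_t}$. Its flow is therefore at least $1/2$ while $\tau_t\le R\log2$. These rounds have total weight at least $\min\{\tau_T,R\log2\}$. Finally, $R\log2\ge m/13$, and $\tau_T\le\sqrt{\Lambda T/\kappa}$ by Cauchy–Schwarz, with equality for constant step-sizes. ∎

**Corollary 2.** Fix $\epsilon\in(0,1/2)$. Algorithm 1 reaches gap $\epsilon$ in $O(\kappa m/\epsilon^2)$ rounds. Its simulation reaches gap $\epsilon$, with probability at least $2/3$, in $O(\kappa m^2/(\epsilon^2\log m))$ rounds and polynomial time. Under Gap-ETH, if a tuning guarantees gap $\epsilon$ on all games in $o(\kappa m^2/\log m)$ rounds, then its flow problem has no randomized polynomial-time algorithm.

*Proof.* For the first two claims, use constant step-sizes with $\Lambda=m$ and $\Lambda=\log m$, respectively, and apply Theorems 5(i) and 1. For the last, Theorem 5(ii) forces $\Lambda/\log m\to\infty$, so Theorem 2(ii) applies. ∎

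**Remark 3.** Geometric averaging, $v_i\propto\prod_jx_j^{w_{ij}}$, avoids this trade-off. It averages cumulative losses as in [9], so all iterates remain Markov. Every $\kappa$ mixing steps halve the spread of these losses across agents, which gives $\|x_i(t)-\pi_t\|_1\le b_t/2$. The usual MW inequality for $\pi_t$ then yields (12). Thus $O(\kappa m/\epsilon^2)$ rounds suffice in polynomial time.

## VI. CONCLUSION

In this paper, we showed that the quantity $\kappa\sum_t\alpha_t^2$, which controls the consensus error of distributed MW, also controls its computational cost in acyclic interdiction games. For a fixed mixing time, the square-summable and $1/\sqrt T$ step-sizes of [1] permit polynomial-time simulation over exponentially many paths. The tuning $\Lambda\asymp m$, which optimizes the guarantee (12), permits no subexponential simulation under Gap-ETH. Two cases remain open: the exact exponent for step-sizes above $1/\kappa$, and the exact exponent in self-play when both teams start uniformly.

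## APPENDIX

*Proof of Lemma 1.* (i) Let $h=\log(\nu'/\nu)$ and $\nu_\theta\propto\nu e^{\theta h}$. Then
$$\|\partial_\theta\nu_\theta\|_1=\mathbb E_{\nu_\theta}|h-\mathbb E_{\nu_\theta}h|\le(\max h-\min h)/2.$$
Integrate over $\theta\in[0,1]$.

(ii) Birkhoff's theorem [21] states that a positive matrix contracts $d$ by the factor $(\sqrt\Theta-1)/(\sqrt\Theta+1)$, where $\Theta=\max\Phi_{ik}\Phi_{jl}/(\Phi_{jk}\Phi_{il})$. Here $\Theta\le9$. For vectors with zero entries, restrict $\Phi$ to the columns in their common support. ∎

*Proof of Lemma 2.* Let $D_t=\operatorname{diag}(e^{\phi_t})$, and put
$$P(t,r)=D_{t-1}W(t-1)\cdots D_rW(r),\qquad\Phi(t,r)=W(t-1)\cdots W(r).$$
Both are the identity when $t=r$. We claim that, for every nonzero $h\ge0$,
$$d\big(P(t,r)h,\Phi(t,r)h\big)\le4\sum_{k=r}^{t-1}2^{-(t-k)/\kappa}\alpha_k,\tag{13}$$
$$d\big(P(t,r)^\top h,\Phi(t,r)^\top h\big)\le4\sum_{k=r}^{t-1}2^{-(k-r+1)/\kappa}\alpha_k.\tag{14}$$

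The entries of $P(t,r)$ are within factors $\exp(\pm\sum_{k=r}^{t-1}\alpha_k)$ of those of $\Phi(t,r)$. This proves both claims when $t-r\le\kappa$. Otherwise, split off the last $\kappa$ rounds. By the triangle inequality and Lemma 1(ii), the left side of (13) is at most
$$2\sum_{k=t-\kappa}^{t-1}\alpha_k+\frac12d\big(P(t-\kappa,r)h,\Phi(t-\kappa,r)h\big).$$
Induction proves (13). Splitting off the first $\kappa$ rounds and transposing proves (14).

(a) Take $r=0$ and $h=\mathbf 1$ in (13).

(b) Let $\nu=W(t)f(t)/(n\bar f(t))$. This is a probability vector with $d(\nu,\mathbf 1)\le b_t$, and $\bar f(t+1)/\bar f(t)=\sum_i\nu_ie^{\phi_t(i)}$. Jensen's inequality, Hoeffding's lemma and Lemma 1(i) give
$$\Big|\log\frac{\bar f(t+1)}{\bar f(t)}-\bar\phi_t\Big|\le\frac{\alpha_tb_t+\alpha_t^2}2.$$
By (2), these errors sum to at most $17\Lambda/2$. Also $|\log(f_i(t)/\bar f(t))|\le7\sqrt\Lambda\le7(\Lambda+1)/2$. The total is at most $H$.

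(c) The gradient is the probability vector with entries $P(t,r+1)_{ij}f_j(r+1)/f_i(t)$. By (13) and (14), its distance $d$ from row $i$ of $\Phi(t,r+1)$ is at most
$$4\sum_{r<k<t}2^{-(k-r)/\kappa}\alpha_k+4\sum_{k\le r}2^{-(r+1-k)/\kappa}\alpha_k\le b_r.$$
Apply Lemma 1(i). ∎

*Proof of Lemma 3.* Put $\Delta_r=\max_j|\zeta_{j,r}-z_{j,r}|$ and $E_t=\sum_{r<t}b_r\Delta_r$. Integrate Lemma 2(c) along the segment from $z$ to $\zeta$. This shows that $\log(x_i^\zeta(t,p)/x_i(t,p))$ is within $E_t/2$ of a number independent of $p$. Hence $d(x_i^\zeta(t),x_i(t))\le E_t$.

Apply this bound at time $t+1$ to the array that agrees with $\zeta$ before round $t$ and with $z$ afterwards. The factors from round $t$ cancel, giving $d(v_i^\zeta(t),v_i(t))\le E_t$.

Let $h=\log(v_i^\zeta(t)/v_i(t))$ and $\nu_\theta\propto v_i(t)e^{\theta h}$. The derivative of $\log\mathbb E_{\nu_\theta}e^{-\alpha_t\ell_{i,t}}$ in $\theta$ is the difference between the means of $h$ under two distributions at distance $d\le\alpha_t$. By Lemma 1(i), its absolute value is at most $\alpha_tE_t/4$. Therefore $|F_{i,t}(\zeta)-z_{i,t}|\le\alpha_tE_t/4$, and
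$$E_{t+1}\le(1+\alpha_tb_t/4)E_t+b_t\delta.$$
By (2), $E_T\le7T\sqrt\Lambda\,e^{4\Lambda}\delta\le7Te^{5\Lambda}\delta$. ∎

*Proof of Lemma 4.* This is the textbook reduction through not-all-equal satisfiability. Add a variable $s_0$, and call a literal true when it differs from $s_0$. For each clause $\xi_1\vee\xi_2\vee\xi_3$, add a variable $w$ and form the triples $(\xi_1,\xi_2,w)$ and $(-w,\xi_3,s_0)$. For each triple, write the three equations saying that two of its entries are opposite.

Exactly two of these equations hold if the triple is not constant, and none holds otherwise. The best choice of $w$ therefore satisfies four equations for a true clause and two for a false clause. A formula with $k$ clauses gives $J=6k$. The claims follow with $c_0=(2-\epsilon_0)/3$ and $g=\epsilon_0/6$, for a sufficiently small rational $\epsilon_0$. ∎

## REFERENCES

[1] S. Huang, J. Lei, Y. Hong, U. V. Shanbhag, and J. Chen, "No-regret distributed learning in subnetwork zero-sum games," arXiv:2108.02144, 2021.

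[2] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, 2013.

[3] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," *IEEE Trans. Autom. Control*, 2016.

[4] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, 1999.

[5] A. Washburn and K. Wood, "Two-person zero-sum games for network interdiction," *Oper. Res.*, 1995.

[6] E. Takimoto and M. K. Warmuth, "Path kernels and multiplicative updates," *J. Mach. Learn. Res.*, 2003.

[7] S. Gupta, M. Goemans, and P. Jaillet, "Solving combinatorial games using products, projections and lexicographically optimal bases," arXiv:1603.00522, 2016.

[8] G. Farina, C.-W. Lee, H. Luo, and C. Kroer, "Kernelized multiplicative weights for 0/1-polyhedral games," *ICML*, 2022.

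[9] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

[10] T. T. Doan, S. Bose, D. H. Nguyen, and C. L. Beck, "Convergence of the iterates in mirror descent methods," arXiv:1805.01526, 2018.

[11] S. Huang, J. Lei, and Y. Hong, "No-regret learning in network stochastic zero-sum games," arXiv:2205.14662, 2022.

[12] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838, 2026.

[13] P. M. Long and R. A. Servedio, "Restricted Boltzmann machines are hard to approximately evaluate or simulate," *ICML*, 2010.

[14] G. Montúfar and J. Morton, "When does a mixture of products contain a product of mixtures?" *SIAM J. Discrete Math.*, 2015.

[15] P. W. Goldberg, C. H. Papadimitriou, and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions," *ACM Trans. Econ. Comput.*, 2013.

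[16] J. Hązła, A. Jadbabaie, E. Mossel, and M. A. Rahimian, "Bayesian decision making in groups is hard," *Oper. Res.*, 2021.

[17] A. Assos, Y. Dagan, and N. Rajaraman, "Computational intractability of strategizing against online learners," arXiv:2503.04202, 2025.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[19] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[20] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

[21] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, 1957.

[22] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Ann. Inst. H. Poincaré Probab. Statist.*, 1997.

[23] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.
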